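# Gradient Complexity of Private SCO for Heavy-Tailed Data via Piece Deletion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many gradient queries are needed for differentially private (DP) stochastic convex optimization when the gradient noise is only assumed to have variance $\sigma^2$. Our lower bounds hold for every algorithm whose final output is private. Consider a non-smooth $G$-Lipschitz objective in dimension $d$, with initial distance $R$ and target risk $\alpha$. Put $q=GR/\alpha$ and $\Lambda=\min\{d,\ln(1/\delta)\}$. We prove that $\tilde\Omega(\min\{\Lambda q^2,\sqrt{\Lambda d}\,q,\Lambda d\})$ queries are necessary even when $\sigma=0$, and we give a matching algorithm for that case. Under pure DP the bound reaches $d^2$, although $\tilde O(d)$ records suffice with privacy and $\tilde O(d)$ queries suffice without it. Any fixed positive Hölder exponent brings the cost back to $\tilde O(d)$. We also determine the complexity when the heavy-tailed noise dominates.

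## 1 Introduction

Stochastic convex optimization (SCO) is a basic model of learning, and differential privacy (Dwork et al., 2006) is the usual requirement when the data are sensitive. In DP-SCO, an algorithm receives $n$ independent records and privately returns an approximate solution $x^{priv}$ of

$$\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\mathbb E_\xi[f(x,\xi)].$$

Its error is the *excess population risk* $f(x^{priv})-\min f$.

For heavy-tailed gradients, the achievable risk is well understood. After work by Wang et al. (2020), Kamath et al. (2022) and Lowy and Razaviyayn (2023), nearly optimal rates were obtained by Asi et al. (2024) and, under pure DP, by Lowy (2026). Jin et al. (2022) emphasize a different resource, the *gradient complexity*. Their model separates the variance of the gradients from their mean, and covers smooth, Hölder-smooth and non-smooth objectives. They leave lower bounds open.

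The closest lower bounds are due to Menart and Nikolov (2025). For unrestricted private algorithms, their bound is at most of the order of the number of records that the problem requires. Their non-smooth bound, which uses identical records, assumes that every gradient passes through a private oracle. It does not exceed $d$ unless the algorithm is restricted further.

When the variance is small, few records are needed, because they nearly agree. This suggests a question: *can a private algorithm solve the problem once and confirm the answer cheaply on other records, so that the costs of optimization and privacy add?*

For non-smooth objectives the answer is no. Our contributions are listed below and in Table 1.

- Every private algorithm needs $\Omega(\Psi/\ln n)$ queries for non-smooth objectives, whatever the variance, where
$$\Psi=\min\{\Lambda q^2,\ \sqrt{\Lambda d}\,q,\ \Lambda d\}.$$
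This is our main result (Theorem 2). At $q=d$ and constant privacy parameters, it gives $\tilde\Omega(d^2)$ under pure DP and $\Omega(d^{3/2})$ under concentrated DP. To our knowledge, no earlier bound for unrestricted DP-SCO polynomially exceeds both the private sample complexity and the non-private query complexity.
- For $\sigma=0$, $\tilde O(\Psi)$ queries suffice (Theorem 4). With Hölder continuous gradients of exponent $\nu>0$, $\tilde O(d/\nu)$ suffice (Theorem 5).
- Heavy tails force $\tilde\Omega(\sqrt{\Lambda d}\,s^2)$ queries, where $s=\sigma R/\alpha$. This is tight when $\sigma\ge G$ (Theorems 1 and 6).

**Table 1.** Gradient queries needed for excess risk $\alpha$. Without privacy or noise, the non-smooth complexity is $\tilde\Theta(\min\{q^2,d\})$ (Nemirovski and Yudin, 1983).

| Reference | Algorithms | Setting | Queries |
|---|---|---|---|
| Menart and Nikolov | private oracle | non-smooth | $\tilde\Omega(\min\{\sqrt d\,q^2,d\})$ |
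| Menart and Nikolov | all | smooth Lipschitz losses | $\Omega\big(q\sqrt{d/\ln(1/\delta)}+\min\{q^2,n\}\big)$ |
| This work | all | non-smooth, $\sigma=0$ | $\tilde\Theta(\Psi)$ |
| This work | all | fixed $\nu>0$, $\sigma=\delta=0$ | $\tilde\Theta(d)$ |
| This work | all | $\sigma\ge G$, $\Lambda\gtrsim\ln^2(nd)$ | $\tilde\Theta(\sqrt{\Lambda d}\,s^2)$ |

## 2 Preliminaries

Norms are Euclidean, and $c,C$ denote positive absolute constants. Tildes hide logarithms of $n,d,q,s$ and the inverse failure probability, but never of $1/\delta$.

### 2.1 Settings

A record $\xi$ specifies a convex loss $f(\cdot,\xi)$ on $\mathbb R^d$ and a subgradient $\nabla f(x,\xi)$ at each point. A *query* $(x,j)$ to a dataset $D=(\xi_1,\dots,\xi_n)$ returns $f(x,\xi_j)$ and $\nabla f(x,\xi_j)$. Algorithms may be adaptive and randomized, and their computation is unrestricted.

**Assumption 1.** The losses are non-negative and convex. The population risk has a minimizer $x^*$ within distance $R$ of the starting point $x^0=0$. With $\nabla f(x)=\mathbb E_\xi\nabla f(x,\xi)$, every $x$ satisfies
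$$\mathbb E_\xi\|\nabla f(x,\xi)-\nabla f(x)\|^2\le\sigma^2 .$$

**Assumption 2.** We have $\|\nabla f(x)\|\le G$ on $B_{7R}=\{x:\|x-x^*\|\le7R\}$.

Up to a factor of two, Assumption 2 is the case $\nu=0$ of the Hölder condition used by Jin et al.,
$$\|\nabla f(x)-\nabla f(y)\|\le M_\nu\|x-y\|^\nu\qquad(x,y\in B_{7R}).\tag{1}$$
For $\nu>0$, condition (1) implies Assumption 2 with $G=M_\nu(7R)^\nu$. We always assume $q\ge1$.

**Definition 1** (Gradient complexity). An algorithm has gradient complexity $T$ on a class of distributions if, for each of them, with probability at least $2/3$ it stops within $T$ queries and has excess risk at most $\alpha$.

The complexities reported by Jin et al. include a further factor $d$ for the cost of one query.

### 2.2 Differential privacy

Two datasets are neighbors if they differ in one record.

**Definition 2** (Dwork et al., 2006; Bun and Steinke, 2016). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P\{\mathcal A(D)\in A\}\le e^\epsilon\,\mathbb P\{\mathcal A(D')\in A\}+\delta$ for all neighbors $D,D'$ and events $A$. It is $\rho$-zCDP if the Rényi divergence of each order $a>1$ between these outputs is at most $\rho a$.

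Privacy concerns the final output only, and must hold on all datasets of convex losses. Throughout, $0<\epsilon\le1$ and $0\le\delta\le1/e$. We use two standard facts.

*Group privacy.* Suppose two datasets differ in at most $t$ records, and an event has probabilities $P$ and $P_0$ under them. Then
$$P+\delta\le e^t(P_0+\delta)\quad\text{under DP},\qquad P\le e^{\rho t^2}\sqrt{P_0}\quad\text{under zCDP}.\tag{2}$$
The first bound follows by induction on $t$. The second follows from Cauchy–Schwarz, since the Rényi divergence of order two is at most $2\rho t^2$ (Bun and Steinke, 2016).

*Subsampling* (Balle et al., 2018). Running an $(\epsilon_0,\delta_0)$-DP algorithm on $\gamma n$ records drawn without replacement is $(\gamma(e^{\epsilon_0}-1),\gamma\delta_0)$-DP.

## 3 Exposed records and certificates

This section gives the tools for the lower bounds, followed by those for the algorithms.

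### 3.1 Group privacy along a run

The first lemma compares two datasets that may differ in every record. It charges only for the records on which the algorithm sees a difference. It builds on the packing method (Hardt and Talwar, 2010), which has also given query lower bounds for black-box statistics (Linder et al., 2025; Steinke and Steinke, 2025).

**Lemma 1.** Fix datasets $D,D^0$, an event $A$ and an integer $t\ge0$. In the run of $\mathcal A$ on $D$, call record $j$ *exposed* if some query $(x,j)$ would have a different answer under $D^0$. Let $P_0=\mathbb P\{\mathcal A(D^0)\in A\}$. Then
$$\mathbb P\{\mathcal A(D)\in A,\ \text{at most $t$ records are exposed}\}\le
\begin{cases}(en)^t(P_0+\delta)&\text{under DP},\\ n^te^{\rho t^2}\sqrt{P_0}&\text{under zCDP}.\end{cases}$$

*Proof.* For each $U\subseteq[n]$ of size $\min\{t,n\}$, let $D^U$ agree with $D$ on $U$ and with $D^0$ elsewhere. Use the same random seed on all datasets. If $U$ contains the exposed records, the runs on $D$ and $D^U$ coincide, by induction on the queries. The probability is therefore at most $\sum_U\mathbb P\{\mathcal A(D^U)\in A\}$. There are at most $n^t$ terms, and (2) bounds each one. ∎

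We will apply the lemma to correlated Gaussian vectors. Let $2\le J\le d/2$ and $1/J\le\theta\le1$. Draw independent $g_1,\dots,g_J,w\sim\mathcal N(0,I_d/d)$, let $\bar g$ be the mean of the $g_i$, and set
$$v_i=g_i-\bar g+\theta w,\qquad u_i=g_i-\bar g+\frac{w}{J\theta}.\tag{3}$$
The vector $u_i$ serves as a fingerprinting statistic, in the sense of Bun et al. (2014) and Steinke and Ullman (2016).

**Lemma 2.** Let $w^\perp$ be the component of $w$ orthogonal to $g_1,\dots,g_J$.

(a) If $d\ge C$, then with probability at least $0.99$ we have $\max_i\|v_i\|\le6$, $\|w\|\le2$ and $\|w^\perp\|\ge1/2$.

(b) If $x$ depends only on $(v_j)_{j\ne i}$ and independent randomness, then for $a>0$,
$$\mathbb P\{\|x\|\le1,\ \langle u_i,x\rangle\le-a\}\le e^{-da^2/4}.$$

*Proof.* Each of $g_1,\dots,g_J,w$ has norm above $2$ with probability at most $e^{-cd}$. Also, $d\|w^\perp\|^2$ is chi-squared with $d-J\ge d/2$ degrees of freedom. Its lower tail and a union bound give (a).

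For (b), the cross-covariance of $u_i$ and $v_j$ is $(\mathbf 1_{i=j}-1/J+1/J)I_d/d$. Hence $u_i$ is independent of $(v_j)_{j\ne i}$, and so of $x$. Its covariance is $(1-1/J+(J\theta)^{-2})I_d/d\preceq2I_d/d$. Apply the Gaussian tail bound. ∎

### 3.2 Accuracy certificates

We use the certificates of Nemirovski et al. (2010). Let $B$ be a ball of radius $r$. A *$\tau$-certificate* consists of points $y_i\in B$, vectors $a_i$ and probability weights $\pi_i$ such that
$$\sum_i\pi_i\langle a_i,y_i-x\rangle\le\tau\qquad\text{for all }x\in B.$$
It is a certificate *for* a convex function $\Phi$ if $a_i=\nabla\Phi(y_i)$. In that case its *mean* $\hat y=\sum_i\pi_iy_i$ satisfies $\Phi(\hat y)\le\min_B\Phi+\tau$, by convexity.

**Lemma 3.** Suppose each query $y_i\in B$ is answered by a vector $a_i$ of norm at most $H$. A deterministic method, which need not know $H$, finds a $\tau$-certificate within $1+3d\ln(1+2rH/\tau)$ queries.

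*Proof.* Starting from $B$, query the centroid $y_i$ of the current set and keep the part where $\langle a_i,y_i-x\rangle\ge0$. Stop when the answers support a certificate, which happens at once if $a_i=0$.

Suppose there is no certificate after $Q$ queries. The minimax theorem gives $x\in B$ with $\langle a_i,y_i-x\rangle>\tau$ for all $i$. The current set then contains $x+\frac{\tau}{2rH}(B-x)$. Each cut keeps at most a $1-1/e$ fraction of the volume (Grünbaum, 1960). Thus $(\tau/(2rH))^d\le(1-1/e)^Q$, which bounds $Q$. ∎

The next lemma shows that a certificate can be tested by sampling. The dependence on $p$ is linear, which is what makes our algorithm optimal.

**Lemma 4.** Let $\Phi,\Phi'$ be $\mu$-strongly convex, and let $\hat y,\hat y'$ be the means of $\mu\eta^2$-certificates for them. Each mean is within $\eta$ of the corresponding minimizer over $B$.

Suppose also that the first certificate has $\|a_i\|\le\mu h$, where $h\ge\max\{r,\eta\}$. Let $p$ be the total weight of its points with $\nabla\Phi'(y_i)\ne a_i$. Then
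$$\|\hat y-\hat y'\|\le4hp+6\sqrt{h\eta}.$$

*Proof.* Let $y,y'$ be the minimizers over $B$, and put $\Delta=\|y-y'\|$. Strong convexity gives $\langle\nabla\Phi(x),x-y\rangle\ge\mu\|x-y\|^2$ on $B$. Hence $\sum_i\pi_i\|y_i-y\|^2\le\eta^2$ and $\|\hat y-y\|\le\eta$. The same argument applies to $\Phi'$.

If $p>1/2$, the claim follows from $2r\le4hp$. Otherwise let $I$ be the set of points at which the gradients agree. Then
$$\frac{\Delta^2}4-\eta^2\le\sum_{i\in I}\pi_i\|y_i-y'\|^2\le\frac1\mu\sum_{i\in I}\pi_i\langle a_i,y_i-y'\rangle\le\eta^2+h\sum_{i\notin I}\pi_i\|y_i-y'\|\le\eta^2+h(p\Delta+\eta).$$
It follows that $\Delta^2\le4hp\Delta+12h\eta$, so $\Delta\le4hp+\sqrt{12h\eta}$. Adding $2\eta\le2\sqrt{h\eta}$ finishes the proof. ∎

## 4 Lower bounds for DP-SCO

We first treat the cost of heavy tails, and then the cost of non-smoothness.

### 4.1 Convex and strongly convex cases

**Theorem 1** (Smooth case). Suppose $\Lambda\ge C\ln^2(3nd)$, $128\alpha/R^2\le\mu\le L$ and $\sigma^2\ge1152\mu\alpha$. On $L$-smooth, $\mu$-strongly convex problems satisfying Assumption 1, every $(\epsilon,\delta)$-DP algorithm has gradient complexity
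$$T\ge\frac{c\sqrt{\Lambda d}}{\ln(en)}\cdot\frac{\sigma^2}{\mu\alpha}.$$
Taking $\mu=128\alpha/R^2$ gives $T\ge c\sqrt{\Lambda d}\,s^2/\ln(en)$ in the convex case. Those instances also satisfy Assumption 2 if $q\ge C$.

*Proof.* See Appendix A.1. ∎

**Remark 1.** For fixed $L,\sigma,R$, the convex tuning of Jin et al. uses $N$ iterations and $O(N^3)$ queries for risk $\tilde O(1/N)$. Theorem 1 requires $\tilde\Omega(\sqrt d\,N^2)$ queries. In its range of $\delta$, no private algorithm has both guarantees when, for example, $N=d^{1/4}$ and $d$ is large. This is consistent with their privacy theorem. It assumes $\epsilon\le c_1Nm^2/n^2$ for batch size $m$, which that tuning does not satisfy at constant $\epsilon$.

### 4.2 Non-smooth case

**Theorem 2** (Non-smooth case). Let $d,q\ge C$ and $\sigma\ge0$. Suppose an algorithm has gradient complexity $T$ under Assumptions 1 and 2.

(a) If it is $(\epsilon,\delta)$-DP and $\Lambda\ge C$, then
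$$T\ge\frac{c}{\ln(en)}\min\{\Lambda q^2,\ \sqrt{\Lambda d}\,q,\ \Lambda d\}.$$

(b) If it is $\rho$-zCDP, then
$$T\ge c\,\min\{q,d\}\cdot\min\Big\{\sqrt{d/\rho},\ \frac d{\ln(en)}\Big\}.$$

Both bounds hold even when all records are the same differentiable, globally $G$-Lipschitz loss.

*Proof.* See Appendix A.2. ∎

**Remark 2.** The hard loss is essentially $\max_i\langle v_i,x\rangle$. An accurate output must correlate with every fingerprint $u_i$, while a query sees only one piece. Delete a rarely seen piece from all records. By Lemma 1, restoring it in a few records reproduces the original run often enough to violate privacy. Most pieces must therefore be seen on $\tilde\Omega(\Lambda)$ different records. The counting resembles block sensitivity (Nisan, 1991).

## 5 Matching algorithms

Algorithm 1 combines sample-and-aggregate (Nissim et al., 2007) with localization (Feldman et al., 2020). The new step is that it solves each subproblem on one record and tests the resulting certificate on the others. It solves all of them only if a test fails.

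For $b>0$, let $\mathcal Z_b$ have density proportional to $e^{-\|z\|/b}$ if $\Lambda=d$. Otherwise let $\mathcal Z_b=\mathcal N(0,4b^2\Lambda I_d)$. Adding this noise to a vector of sensitivity $b$ is $(1,\delta)$-DP. This follows from the triangle inequality in the first case and the Gaussian mechanism (Dwork and Roth, 2014) in the second.

---

**Algorithm 1** Localization with checked certificates

**Input:** dataset, accuracy $\alpha$, failure probability $\beta$. Set $K=\lceil\log_2(2q)\rceil$, $m=\lceil16\sqrt{\Lambda d}\ln(eK/\beta)\rceil$ and $V=\lceil16qm\rceil$.

Draw $K$ disjoint batches of $m$ records uniformly at random. For $k=0,\dots,K-1$, do the following with batch $k$.

1. Set $r=2^{-k}R$, $\mu=\alpha/(4Rr)$, $\eta=r/(288qm^2)$ and $b=2r/m$. Let $B^k$ be the ball of radius $r$ around $x^k$.
2. Define $\Phi_j(x)=f(x,\xi_j)+\frac\mu2\|x-x^k\|^2$. Let $\hat y_j$ denote the mean of the $\mu\eta^2$-certificate that Lemma 3 gives for $\Phi_j$ on $B^k$.
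3. Compute the certificate $(y_i,a_i,\pi_i)$ for $\Phi_1$.
4. Independently $V$ times, draw $i\sim\pi$ and a uniform $j\in[m]$, and test whether $\nabla\Phi_j(y_i)=a_i$.
5. If all tests pass and all $\|a_i\|\le2G$, set $Y^k=\hat y_1$. Otherwise compute $\bar y=\frac1m\sum_j\hat y_j$ and set $Y^k=\bar y$.
6. Set $x^{k+1}=Y^k+z^k$, where $z^k\sim\mathcal Z_b$.

**Return** $x^K$.

---

**Theorem 3** (Privacy guarantee). If $n\ge150Km/\epsilon$, Algorithm 1 is $(\epsilon,\delta)$-DP.

*Proof.* Convex losses have bounded subgradients on balls, so every call to Lemma 3 terminates. Fix a phase, its center and its batch, and write $Y=Y^k$. We first show that
$$\mathbb E\,e^{\|Y-\bar y\|/b}\le e.\tag{4}$$
If some $\|a_i\|>2G$, then $Y=\bar y$ and (4) is immediate. Otherwise let $p$ be the probability that one test fails. Apply Lemma 4 with $h=2G/\mu=8qr$ and average over the batch. This gives
$$\|\hat y_1-\bar y\|\le32qrp+r/m\le b\,(Vp+1/2).$$
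All tests pass with probability at most $e^{-Vp}$. The left side of (4) is therefore at most $1+e^{1/2}<e$.

For an event $A$, put $\phi(y)=\mathbb P\{y+z^k\in A\}+\delta$. Applying (2) along a segment gives $\phi(y)\le e^{\lceil\|y-y'\|/b\rceil}\phi(y')$. By (4), and by Jensen's inequality for the lower bound,
$$e^{-2}\phi(\bar y)\le\mathbb E\phi(Y)\le e^2\phi(\bar y).$$
Replacing one record moves $\bar y$ by at most $b$. Hence it changes $\mathbb E\phi(Y)$ by a factor of at most $e^5$, and the phase is $(5,e^5\delta)$-DP.

The batches are disjoint, so the whole run has the same guarantee with respect to the sampled records. Subsampling at rate at most $\epsilon/150$ gives the claim. ∎

**Theorem 4** (Non-smooth case). Let $\sigma=0$ and $n\ge150Km/\epsilon$. Under Assumptions 1 and 2, there is an $(\epsilon,\delta)$-DP algorithm that, with probability at least $1-\beta$, attains excess risk $\alpha$ using $\tilde O(\Psi)$ queries.

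*Proof.* See Appendix A.3. ∎

**Remark 3.** Take $\epsilon=1$, $\delta=0$ and $q=d$. Then $n=\tilde O(d)$ records suffice, but the gradient complexity is $\tilde\Theta(d^2)$, which is quadratic in the sample size.

For zCDP with $\rho\le1$, always take $Y^k=\bar y$ and use Gaussian noise, replacing $\Lambda$ by $1/\rho$. This costs $\tilde O(d\sqrt{d/\rho})$ queries and matches Theorem 2(b) when $q\ge d$ and $\rho\ge1/d$.

**Theorem 5** (Hölder case). In the setting of Theorem 4, suppose (1) holds with $\nu\in(0,1]$, and put $G=M_\nu(7R)^\nu$. Then $\tilde O(d/\nu)$ queries suffice. If $\delta=0$ and $d,q\ge C$, then $cd/\ln(en)$ queries are necessary.

*Proof.* See Appendix A.4. ∎

For positive variance, we use the same outer loop with standard non-private solvers.

**Theorem 6** (Heavy-tailed case). Under Assumptions 1 and 2, there is an $(\epsilon,\delta)$-DP algorithm with gradient complexity $T=\tilde O(\sqrt{\Lambda d}\,Q)$, provided $n\ge150T/\epsilon$. Here
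$$Q=\min\{q^2+s^2,\ d(1+s^2)\}.$$
If $f$ is $L$-smooth, one may instead take $Q=1+\sqrt{LR^2/\alpha}+s^2$.

*Proof.* See Appendix A.5. ∎

**Remark 4.** This matches Theorem 1 when $\sigma\ge G$. It also shows that the pure-DP complexity remains $\tilde\Theta(d^2)$ for $q\ge d$ and every $\sigma\le\alpha/R$.

## 6 Conclusions

In the model of Jin et al., the gradient complexity of a private algorithm has two unavoidable parts. One comes from heavy tails. The other comes from non-smoothness, remains when all records agree, and can be quadratic in the number of records needed. Each is attained up to logarithms in its own regime.

Some cases remain open. We do not know whether the sum of the two lower bounds is attainable for all $0<\sigma<G$. The separation in Theorem 2 is polynomial for pure DP, zCDP and very small $\delta$. For $\delta=n^{-O(1)}$, Theorem 4 rules out such a separation at $\sigma=0$, but one may exist at positive variance. Finally, our upper bounds count queries on data from the stated class. Algorithm 1 can be slower on other datasets, and we have not optimized its arithmetic cost.

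## Appendix A Missing proofs

In the two $(\epsilon,\delta)$-DP lower bounds we take $t=\lfloor\Lambda/(512\ln(en))\rfloor$. Since $\delta\le e^{-\Lambda}$,
$$(en)^t\big(e^{-\Lambda/256}+\delta\big)\le2e^{-\Lambda/512}.\tag{5}$$

### A.1 Proof of Theorem 1

We use rare large records, as in Barber and Duchi (2014). Draw (3) with $\theta=1$ and $J=\lfloor2\sqrt{d/\Lambda}\rfloor$. Put
$$a=4\sqrt{2\alpha/\mu},\qquad p=1152\mu\alpha/\sigma^2\le1,\qquad f(x,\xi)=\tfrac\mu2\|x-\xi\|^2.$$
For each $i\in[J]$, a record has *type* $i$ with probability $p/J$, and then $\xi=-av_i/p$. With the remaining probability, $\xi=0$. Thus $x^*=-aw$.

On the event of Lemma 2(a), $\|x^*\|\le2a\le R$ and the gradient variance is at most $36\mu^2a^2/p=\sigma^2$. So Assumption 1 holds. The gradient norm on $B_{7R}$ is at most $7\mu R$, which gives the last sentence of the theorem.

An $\alpha$-accurate output $x$ satisfies $\|x/a+w\|\le1/4$. Since $\|w\|\ge1/2$, we get $x\neq0$ and
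$$\langle w,x/\|x\|\rangle\le-\sqrt{\|w\|^2-1/16}\le-1/4.$$
Because $\sum_iu_i=w$, the output lies in at least one of the sets
$$A_i=\{x\ne0:\langle u_i,x/\|x\|\rangle\le-1/(4J)\}.$$

Let $D^{-i}$ be the dataset with all records of type $i$ replaced by zero. It depends only on the types and on $(v_j)_{j\ne i}$. By Lemma 2(b),
$$\mathbb P\{\mathcal A(D^{-i})\in A_i\}\le e^{-d/(64J^2)}\le e^{-\Lambda/256}.$$
Apply Lemma 1 conditionally on the Gaussian vectors and the types, and then average. By (5),
$$\mathbb P\{\mathcal A(D)\in A_i,\ \text{at most $t$ records of type $i$ are queried}\}\le2e^{-\Lambda/512}.$$

Suppose $T\le J(t+1)/(e^2p)$. The type of a newly queried record is independent of the past. The number of type-$i$ records among the first $T$ queries is thus dominated by $\mathrm{Bin}(T,p/J)$. It exceeds $t$ with probability at most $e^{-(t+1)}$. A union bound yields
$$2/3\le0.01+Je^{-(t+1)}+2Je^{-\Lambda/512}.$$
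This is false when $\Lambda\ge C\ln^2(3nd)$. Hence $T>J(t+1)/(e^2p)$, which is the stated bound. ∎

### A.2 Proof of Theorem 2

We prove (a) for a maximum of smooth pieces, then prove (b), and finally make the loss differentiable. Rescale so that $R=1$ and $G=8$. Then $\alpha=8/q$.

**The instance.** Put $q_0=q/128$ and
$$J=\Big\lfloor\min\{q_0^2,\ q_0\sqrt{d/\Lambda},\ d/2\}\Big\rfloor,\qquad\theta=\max\{1/q_0,\ 1/J\}.$$
These choices satisfy
$$J\ge2,\qquad J\theta^2\le1,\qquad1\le J\theta\le\sqrt{d/\Lambda},\qquad\alpha\le\theta/16.\tag{6}$$
Draw (3) and define
$$h_0(x)=\sqrt{1+\|x\|^2}-\sqrt2,\qquad h_i(x)=\langle v_i,x\rangle\ \ (i\in[J]),\qquad F=\max_{0\le i\le J}h_i.$$
The dataset $D$ consists of $n$ copies of the non-negative loss $1+F$. The oracle returns the gradient of the maximizing piece with the least index. For $i\in[J]$, obtain $D^{-i}$ by deleting piece $i$ from every record.

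Assume the event of Lemma 2(a). Then $F$ is $6$-Lipschitz. At $x=-w^\perp/(2\|w^\perp\|)$ we have $h_0(x)<-1/4$ and $h_i(x)=-\theta\|w^\perp\|/2$ for $i\ge1$. Thus $\min F\le-\theta/4$. Since $F>0$ outside the unit ball, the minimizers lie inside it. Both assumptions hold with zero variance.

**An accurate output carries every fingerprint.** By (6), an $\alpha$-accurate output satisfies
$$F(x)\le-\theta/8.\tag{7}$$
Hence $\|x\|\le1$ and $\langle v_j,x\rangle\le-\theta/8$ for all $j$. The mean of the $v_j$ is $\bar v=\theta w$, so
$$u_i=v_i+\Big(\frac1{J\theta^2}-1\Big)\bar v.$$
The coefficient of $\bar v$ is non-negative by (6). Therefore, for every $i$, the output lies in
$$A_i=\{x:\|x\|\le1,\ \langle u_i,x\rangle\le-1/(8J\theta)\}.$$

**Privacy.** The dataset $D^{-i}$ depends only on $(v_j)_{j\ne i}$. Lemma 2(b) and (6) give
$$\mathbb P\{\mathcal A(D^{-i})\in A_i\}\le e^{-d/(256J^2\theta^2)}\le e^{-\Lambda/256}.\tag{8}$$
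Let $t_i$ be the number of records exposed in the run on $D$, relative to $D^{-i}$. Apply Lemma 1 conditionally on the Gaussian vectors, and then average. By (5),
$$\mathbb P\{\mathcal A(D)\in A_i,\ t_i\le t\}\le2e^{-\Lambda/512}\le1/4.\tag{9}$$

**Counting.** A query has different answers under $D$ and $D^{-i}$ only if the oracle selects piece $i$. Consequently, a run with at most $T$ queries satisfies
$$\sum_{i=1}^Jt_i\le T.\tag{10}$$
Suppose $T\le J(t+1)/2$. With probability at least $0.6$, both (7) and (10) hold. In that event the output lies in every $A_i$, and $t_i\le t$ for at least half of the indices. The average over $i$ of the left side of (9) is then at least $0.3$, a contradiction. We conclude that
$$T>\frac{J(t+1)}2\ge\frac{J\Lambda}{1024\ln(en)}\ge\frac{c\,\Psi}{\ln(en)}.$$

**Concentrated privacy.** Use the same instance with $\Lambda$ replaced by $d$, so that $J\ge c\min\{q,d\}$. Take
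$$t=\Big\lfloor\min\Big\{\frac d{2048\ln(en)},\ \sqrt{\frac d{2048\rho}}\Big\}\Big\rfloor.$$
By Lemma 1, (8) and the concavity of the square root, the left side of (9) is at most $n^te^{\rho t^2}e^{-d/512}\le e^{-d/1024}\le1/4$. The same count gives $T>J(t+1)/2$, which proves (b).

**Differentiable losses.** We perturb the pieces so that the algorithm cannot find a tie, and then smooth only near ties.

Put $\kappa=\theta/64$. Let $\mathcal V$ be the finite-dimensional space of functions $P(x)e^{-\|x\|^2}$, where $P$ is a polynomial of degree at most $2T$. Add independent centered, non-degenerate Gaussian elements $\psi_i\in\mathcal V$ to $h_1,\dots,h_J$. Call the resulting pieces $\tilde h_i$, with $\tilde h_0=h_0$. If the Gaussian scale is small enough, then with probability at least $0.99$, for all $i$ and $x$,
$$|\psi_i(x)|\le\kappa,\qquad\|\nabla\psi_i(x)\|\le\kappa,\qquad\|\nabla^2\psi_i(x)\|\le\kappa(1+\|x\|^2)^{-3/2}.\tag{11}$$
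Under (11), each function $\tilde h_i+\kappa\sqrt{1+\|x\|^2}$ is convex.

Run $\mathcal A$ for at most $T$ queries on $1+\max_i\tilde h_i+\kappa\sqrt{1+\|x\|^2}$, without conditioning on (11). Consider a query at a new point $x$. Condition on the seed, the $v_i$, and the values and gradients of all $\psi_i$ at the earlier query points. These determine $x$. The function
$$e^{-\|\cdot\|^2}\prod_{\text{earlier }x'}\|\cdot-x'\|^2$$
belongs to $\mathcal V$. Its value and gradient vanish at the earlier points, and its value at $x$ is nonzero. Hence the $\psi_i(x)$ are conditionally independent non-degenerate Gaussians, and ties have probability zero.

We may therefore fix $\gamma\in(0,\kappa]$ such that, with probability at least $0.99$, one piece leads by more than $2\gamma$ at each of these queries. With independent $U_i$ uniform on $[-1,1]$, define
$$\tilde F(x)=\mathbb E_U\max_{0\le i\le J}\big(\tilde h_i(x)+\gamma U_i\big)+\kappa\sqrt{1+\|x\|^2}.$$
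Under (11) and Lemma 2(a), $\tilde F$ is convex, differentiable and $8$-Lipschitz. Moreover, $\tilde F\ge F$ everywhere and $\tilde F\le F+4\kappa$ on the unit ball. So $\min\tilde F\le-3\theta/16$, its minimizers lie in the unit ball, and an $\alpha$-accurate output still satisfies (7).

Where one piece leads by more than $2\gamma$, smoothing changes neither the value nor the gradient. Deleting any other piece changes neither as well. Thus the run is unchanged, and (10) still holds, outside the exceptional event for $\gamma$.

The $\psi_i$ are independent of the vectors in (3), so (8) and (9) hold conditionally on any $\psi_i$ satisfying (11). The three exceptional events have total probability at most $0.03$. Since $2/3-0.03>0.6$, the counting step applies to the loss $1+\tilde F$. ∎

### A.3 Proof of Theorem 4

**Localization.** Write $r_k=2^{-k}R$. Except with probability $e^{-u}$, a sample of $\mathcal Z_b$ has norm at most $2b(d+u)$ when $\Lambda=d$, and at most $2b\sqrt\Lambda(\sqrt d+\sqrt{2u})$ otherwise. Both bounds are at most $4b\sqrt{\Lambda d}(1+u)$. Taking $u=\ln(K/\beta)$ shows that, with probability at least $1-\beta$,
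$$\|z^k\|\le r_{k+1}\qquad\text{for all }k.\tag{12}$$

Assume (12). Then $Y^k\in B^{k+1}$ and $\|x^k\|+r_k\le3R$, so every ball lies in $B_{7R}$. Put $e_k=f(Y^k)-\min_{B^k}f$. Since $x^*\in B^0$, telescoping gives
$$f(x^K)-f(x^*)\le\sum_{k<K}e_k+Gr_K\le\sum_{k<K}e_k+\alpha/2.\tag{13}$$

**Accuracy and cost of Algorithm 1.** Each batch is independent of the center of its phase, and the solver is deterministic. Because $\sigma=0$, induction on its queries shows that, almost surely, every record returns the population subgradients. All tests pass, and $\|a_i\|\le G+\mu r\le2G$.

The certificate gives $e_k\le\mu r^2/2+\mu\eta^2\le2^{-k}\alpha/4$. By (13), the excess risk is at most $\alpha$. By Lemma 3, the number of queries is
$$K\cdot O\big(d\ln(qm)+V\big)=\tilde O\big(d+\sqrt{\Lambda d}\,q\big).\tag{14}$$

**The case $\Lambda=d$.** Here $\Psi=d\min\{q,d\}$. For $q\le d$, use (14). For $q>d$, skip the tests and always set $Y^k=\bar y$. This is still private and accurate, and costs $\tilde O(md)=\tilde O(d^2)$ queries.

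**The case $\Lambda<d$.** We also use a standard private vote (Dwork and Lei, 2009). Sample $m_0=\lceil2(1+\Lambda+\ln(1/\beta))\rceil\le m$ records. On each, run either the subgradient method or Lemma 3 over $B^0$, at a cost of $\tilde O(\min\{q^2,d\})$ queries. Release the most frequent answer if its count plus unit Laplace noise is at least $m_0/2+1+\Lambda$. Otherwise release $x^0$.

The count has sensitivity one. If two neighbors have different most frequent answers, both counts are at most $m_0/2+1$, so each releases with probability at most $\delta/2$. The vote is therefore $(1,\delta)$-DP, and subsampling makes it $(\epsilon,\delta)$-DP. When $\sigma=0$, the answers coincide and are released with probability at least $1-\beta$.

The vote costs $\tilde O(\Lambda\min\{q^2,d\})$. This is $\tilde O(\Psi)$ unless $\sqrt{\Lambda d}\,q$ is the smallest term of $\Psi$. In that case $\Lambda q^2\ge d$, so $\sqrt{\Lambda d}\,q\ge d$ and (14) is $\tilde O(\Psi)$. ∎

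### A.4 Proof of Theorem 5

Modify Steps 3–5 of Algorithm 1 as follows. Put $\eta'=R(Cqm)^{-4/\nu}$, and compute the mean $\hat y$ of a $\mu\eta'^2$-certificate for $\Phi_1$. Query all $m$ records at $\hat y$. Set $Y^k=\hat y$ if the vectors $\nabla\Phi_j(\hat y)$ all equal one vector $a$, with $\|a\|\le2G$, and the single pair $(\hat y,a)$ is a $\mu\eta^2$-certificate. Otherwise set $Y^k=\bar y$.

Lemma 4 with $p=0$ shows that $\|Y^k-\bar y\|\le r/m$ on every dataset. Hence (4) holds, and the privacy proof applies.

Now assume $\sigma=0$, (1) and (12). Let $\Phi$ be the regularized population risk and $y$ its minimizer over $B^k$. Then $\|\hat y-y\|\le\eta'$, and $\langle\nabla\Phi(y),y-x\rangle\le0$ for all $x\in B^k$. Consequently,
$$\langle\nabla\Phi(\hat y),\hat y-x\rangle\le2G\eta'+2r\big(M_\nu\eta'^\nu+\mu\eta'\big)\le\frac{Gr}{4\cdot288^2q^3m^4}=\mu\eta^2.$$
The second inequality uses $r\ge R/(2q)$, $M_\nu R^\nu\le G$ and a large enough $C$. The proposal is therefore accepted. Each phase costs $O(\nu^{-1}d\ln(qm)+m)=\tilde O(d/\nu)$ queries, and accuracy follows from (13) as before.

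For the lower bound, let every record be $\frac\mu2\|x+Rw/2\|^2$, where $\mu=128\alpha/R^2$ and $w\sim\mathcal N(0,I_d/d)$. This belongs to the class when $\|w\|\le2$ and $q\ge C$. As in A.1, with probability at least $0.6$ the algorithm stops within $T$ queries and its output satisfies $\langle w,x/\|x\|\rangle\le-1/4$. On a fixed dataset $D^0$, this inequality has probability at most $e^{-d/32}$. Lemma 1 with $t=T$ gives $0.6\le(en)^Te^{-d/32}$. ∎

### A.5 Proof of Theorem 6

Let $B\subseteq B_{7R}$ be a ball of radius $r\le R$. We need a non-private solver that makes $\tilde O(Q)$ queries to fresh records and returns a point of $B$ with expected error at most $\alpha r/(20R)$. There are three choices.

- Averaged projected SGD has expected error $O(r\sqrt{(G^2+\sigma^2)/S})$ after $S$ queries (Nemirovski and Yudin, 1983).
- For $L$-smooth $f$, the method of Lan (2012) has expected error $O(Lr^2/S^2+\sigma r/\sqrt S)$.
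- Geometric median-of-means estimates a gradient within $\zeta=c\alpha/R$, with probability $1-\gamma$, from $O((1+s^2)\ln(1/\gamma))$ records (Minsker, 2015). Run Lemma 3 on these estimates with $\tau=\zeta r$, for at most $O(d\ln(2q))$ steps. Return the center if no certificate is found. The error is at most $3\zeta r$ if all estimates are accurate, and at most $2Gr$ otherwise. An inverse-polynomial $\gamma$ suffices.

In each phase of Algorithm 1, let $Y^k$ be the average of $m$ runs of the solver on $B^k$, using disjoint records throughout. Its sensitivity is at most $b$, so privacy follows by subsampling.

Take $\beta=1/10$ and condition on noise satisfying (12). By convexity, $\mathbb E\sum_ke_k\le\alpha/10$. Markov's inequality and (13) give excess risk at most $\alpha$ with probability at least $0.9\cdot0.8>2/3$. The total cost is $\tilde O(KmQ)$ queries. ∎
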